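\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\SD}{\operatorname{SD}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\lift}[1]{\langle#1\rangle}

\title{Limits of Local Leakage Resilience of Shamir Secret Sharing:\\
One-Bit Attacks Near Square-Root Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
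\maketitle

\begin{abstract}
We prove lower bounds on the reconstruction threshold that Shamir sharing
needs in order to resist local leakage, including over arbitrarily large
prime fields. For a sufficiently large number $n$ of parties, a threshold
$k\ge2$, and a prime $p>n$, we show the following.
\begin{itemize}
\item With the standard evaluation points $1,\ldots,n$ and
$k\le\sqrt{n/(40\log_2n)}$, one bit per share distinguishes any two
prescribed secrets without error. If $k\le n^{1/2-\delta}$ for a fixed
$\delta>0$ and $n\ge(2/\delta)\log_2p$, one bit per share determines the
entire secret. For $n=\Theta(\log p)$, the earlier one-bit attacks known
to us reach only $k=O(\log n)$.
\item With the same points, the parities of the shares distinguish some
pair of secrets with advantage $1-o(1)$ when $k=o(\sqrt{n/\log n})$. For
this leakage the exponent $1/2$ is optimal when $n=O(\log p)$.
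\item For fixed $0<\theta<1/2$ and every $p>n^22^n$, there are evaluation
points for which $(\theta+o(1))\log_2n$ bits per share break threshold
$n^{1/2+\theta}$.
\item For every choice of evaluation points, resilience to
quadratic-residue leakage with affine shifts begins at
$k=(1+o(1))n/\log_2p+O(1)$. This settles the range left open by Nguyen.
\end{itemize}
The attacks are information-theoretic. The main one assigns to each share
a fingerprint, consisting of its leading bits and its residue modulo the
evaluation point. One secret has only $2^{O(k^2\log n)}$ fingerprint
vectors, whatever the field size, and a pigeonhole argument keeps the
vectors of different secrets far apart. Each fingerprint can therefore be
compressed to one bit.
\end{abstract}

\section{Introduction}

In $(n,k)$-Shamir sharing~\cite{Sha79}, the dealer hides a secret as the
value at zero of a random polynomial of degree less than $k$ over $\Fp$,
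and hands out its values at $n$ other points. Shamir's own description
uses the points $1,\ldots,n$. Benhamouda, Degwekar, Ishai, and
Rabin~\cite{BDIR21} asked whether the secret stays hidden from an
adversary who learns one bit, of its choice, about each share.

At linear thresholds the answer is now known to be yes.
Nguyen~\cite{Ngu26} and Sun and Wootters~\cite{SW26} proved resilience at
a rate $k/n$ slightly below half. Zhang, Wang, and Kong~\cite{ZWK26} then
proved it at every positive constant rate. These theorems hold for all
evaluation points and all primes $p>n$. As Nguyen points out, they thus
cover $\lambda$-bit primes with $n=O(\lambda)$ parties, which is a usual
setting for secure computation.

How much lower can the threshold go in such fields? The known attacks say
little. The counting attack of Nielsen and Simkin~\cite{NS20} needs
$k=O(n/\log p)$, so here it reaches only constant thresholds. The
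parity-of-parities attack~\cite{MNPSW21,MNP+22} has advantage
$2^{-\Theta(k)}$, which is negligible beyond $k=O(\log n)$. There is even
evidence that a large field can replace a large threshold: for every
$k\ge3$, a sufficiently large field gives resilience to quadratic-residue
leakage and to almost all one-bit leakage~\cite[Section~5.5]{Ngu26}.

\emph{Summary of our results.}
We show that no field size makes the standard scheme resilient to one-bit
leakage below a threshold of order $\sqrt{n/\log n}$. At slightly smaller
thresholds, one bit from each of $O(\log p)$ shares reveals the whole
secret. We also trade leaked bits for threshold above $\sqrt n$, and we
find the asymptotic limit of Nguyen's theorem on quadratic-residue
leakage.

\subsection{Our contributions}

Logarithms are to base two, $2\le k\le n$, and $p>n$ is prime. The
\emph{standard scheme} has evaluation points $1,\ldots,n$. An $m$-bit
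local leakage function applies a map $\tau_i\colon\Fp\to\{0,1\}^m$ to
share $i$. Its \emph{advantage} on two secrets is the statistical
distance between their leakage distributions. It \emph{separates} two
secrets if no sharing of one has the same leakage as a sharing of the
other, that is, if the advantage is exactly one.

\paragraph{One bit per share, over every prime field.}
Our main result has no upper bound on $p$.

\begin{theorem}[The standard scheme]\label{thm:main}
The following hold for the standard scheme over every prime field with
$p>n$.
\begin{enumerate}
\item If $n$ is sufficiently large and $n\ge40k^2\log n$, then any two
distinct secrets are separated by some one-bit local leakage function.
\item Fix $0<\delta<1/2$, and let $n\ge n_0(\delta)$ and
$k\le n^{1/2-\delta}$. For every set $S\subseteq\Fp$ with
$|S|\le2^{\delta n/2}$, a single one-bit local leakage function separates
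all pairs of distinct secrets in $S$. In particular, if
$n\ge(2/\delta)\log p$, some one-bit leakage always determines the
secret.
\end{enumerate}
\end{theorem}

Part~1 goes beyond the Nielsen--Simkin range once
$\log p=\omega(\sqrt{n\log n})$. For $n=\Theta(\log p)$ it raises the
largest threshold known to be insecure from logarithmic to polynomial in
$n$. It also shows that the large-field guarantee
of~\cite[Section~5.5]{Ngu26} cannot be extended from almost all leakage
functions to all of them.

Since $n$ bits identify at most $2^n$ secrets, the number of parties in
part~2 is optimal up to a factor depending on $\delta$. Other explicit
evaluation points remove this factor.

\begin{theorem}[Optimal total leakage]\label{thm:primes}
There is an absolute constant $C$ such that the following holds. Let the
evaluation points be the first $n$ primes, all smaller than $p$. If
$0<\eps<1$ and
\[
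 n\ge\log p+C\Bigl(\frac{\log p}{\log\log p}+k^2\log n\Bigr)+\log\frac1\eps,
\]
then some one-bit local leakage function separates each of at least
$(1-\eps)p$ secrets from all other secrets.
\end{theorem}

Thus for $k=o(\sqrt{\log p/\log\log p})$, one bit from each of
$(1+o(1))\log p$ shares recovers almost every secret. Taking $\eps<1/p$
recovers every secret from $(2+o(1))\log p$ shares. For comparison, the
polynomial itself contains $k\log p$ bits.

\paragraph{Parity leakage.}
The leakage maps above are chosen at random. To distinguish secrets, it
is enough to read the last bit of each share, stored as an integer in
$[0,p)$.

\begin{theorem}[The threshold for parity]\label{thm:parity}
Consider the standard scheme with $n\ge3$.
\begin{enumerate}
\item Leaking the parity of every share has advantage at least
$1-5k^2(\log n)/n$ on some pair of secrets.
\item Let $2\le\kappa\le k$ be an integer with $p>n^{2\kappa}$. Leaking
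the $m$ least significant bits of every share has advantage at most
$14\cdot2^mn^{3/2}\exp(-c\kappa^2/n)$ on every pair of secrets, where
$c>0$ is absolute.
\end{enumerate}
\end{theorem}

When $n=O(\log p)$, take $\kappa=\min\{k,\ceil{\sqrt n\log n}\}$. Parity
then has advantage $1-o(1)$ for $k=o(\sqrt{n/\log n})$ and negligible
advantage for $k=\omega(\sqrt{n\log n})$.

\paragraph{Above the square root.}
With suitable evaluation points, each further leaked bit roughly doubles
the threshold that can be broken.

\begin{theorem}[Bits versus threshold]\label{thm:tradeoff}
Fix $0<\eps<1$. There is $c_\eps>0$ such that, for
$\sqrt n\le k\le c_\eps n$ and every prime $p>n^22^n$, some choice of
evaluation points has the following property. On any two distinct
secrets, some $m$-bit local leakage function has advantage at least
$1-\eps$, where
\[
 m=\log\frac k{\sqrt n}+\frac12\log\log\frac{2n}k+O_\eps(1).
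\]
\end{theorem}

At $k=n^{1/2+\theta}$ this is $(\theta+o(1))\log n$ bits. The attack of
Boudgoust and Simkin~\cite{BS26}, which is efficient and works for all
evaluation points, uses $\log k+O(1)$ bits. Bounding rounding errors in
mean square lowers that to $\frac12\log k+O(1)$ for constant advantage,
which is still $(\frac14+\frac\theta2)\log n$.
Nguyen~\cite[Theorem~2]{Ngu26} proves resilience to
$\floor{(\delta/24)\log n}$ bits at rate $1/2+\delta$. By
Theorem~\ref{thm:tradeoff}, this conclusion fails at threshold
$n^{1/2+\delta/24-o(1)}$, however large the field is required to be.

\paragraph{Quadratic-residue leakage.}
Here party $i$, holding $x_i$, reveals whether $a_ix_i+b_i$ is a square,
where $a_i\in\Fp^*$ and $b_i\in\Fp$ are arbitrary and zero counts as a
square. Nguyen proves resilience at constant rates, and at
$k=\Theta(\sqrt n)$ for $p$ doubly exponential in $\sqrt n$. He derives
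an attack for $n=p-1$ and $k=O(\sqrt n)$ from Kopparty's
algorithm~\cite{Kop26}, and leaves the range in between
open~\cite[Section~5.5]{Ngu26}.

\begin{theorem}[The threshold for quadratic residues]\label{thm:qr}
Let $p\ge5$. Fix any evaluation points and two distinct secrets, and let
$\Delta$ be the largest advantage of quadratic-residue leakage on them.
Then
\[
 (4p)^{-k/2}\le\Delta\le2^{n/2+k}\binom n{k-1}p^{-(k-2)/2}.
\]
Moreover, for fixed $0<\eps<1$ and $n\ge n_0(\eps)$,
\begin{enumerate}
\item $\Delta\le2^{-\eps n/3}$ if $(k-2)\log p\ge(1+\eps)n$;
\item $\Delta\ge1-2^{-\eps n/2}$ if $k\log p\le(1-\eps)n$.
\end{enumerate}
\end{theorem}

At constant rate the error is therefore $p^{-(1/2+o(1))k}$, which
identifies the best exponent in~\cite[Theorem~3(1)]{Ngu26}. At
$k=\Theta(\sqrt n)$ the critical field size is $\log p=(1+o(1))n/k$. For
$n=\Theta(\log p)$ a constant threshold defeats quadratic-residue
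leakage, while parity breaks the standard scheme almost up to $\sqrt n$.
Theorem~\ref{thm:qr} is a short deduction: its upper bound rests on a
theorem of Sawin and Shusterman~\cite{SS22}, and its attack is a
random-coding argument in the spirit of~\cite{NS20}.

\paragraph{What remains open.}
We make no claim that our attacks run in polynomial time. The exponent
$1/2$ is shown to be optimal only for the leakage in
Theorem~\ref{thm:parity}. Against arbitrary one-bit leakage over large
fields, the least safe threshold of the standard scheme now lies between
$\Omega(\sqrt{n/\log n})$ and the bound $o(n)$ of~\cite{ZWK26}.

\subsection{Technical overview}

\paragraph{Fingerprints.}
Over the integers, Shamir sharing is insecure for a familiar reason:
$P(i)\equiv P(0)\pmod i$. Over $\Fp$, share $i$ is $P(i)-pc_i$ for an
integer carry $c_i$, and this carry masks the congruence. Our attack
shows that the masks of all parties together contain too little
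randomness.

\emph{Step 1: Count the carries.}
The carries are integer parts of $n$ linear forms in $k$ real variables,
namely the coefficients of $P$ divided by $p$. Counting the cells of a
hyperplane arrangement gives $2^{O(k^2\log n)}$ carry vectors. The same
count covers the leading $O(k\log n)$ bits of every share. Those bits,
together with the residue of share $i$ modulo $i$, form its fingerprint.

\emph{Step 2: Separate the secrets.}
Let $D$ be the difference of two sharing polynomials with $D(0)\ne0$. By
pigeonhole there is a small integer polynomial $A$ such that $AD$ is
congruent modulo $p$ to a polynomial $B$ with coefficients far below
$p$. At a position $i$ where the leading bits agree, this congruence
becomes an equation over $\Z$. If the residues also agree, then $i$
divides the lowest nonzero coefficient of $B$. So all agreements occur at
divisors of one nonzero integer, which is congruent to a small multiple
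of $D(0)$.

\emph{Step 3: Compress.}
Each party leaks a random Boolean function of its fingerprint. Two
fingerprint vectors at distance $\Omega(n)$ give the same leakage with
probability $2^{-\Omega(n)}$, and Step~1 pays for the union bound. To
handle $2^{\Omega(n)}$ secrets, we split the parties into groups and
scale the shares of each group by an independent random field element.

\paragraph{Parity and larger thresholds.}
For a uniform secret, the parities of $P(0),P(1),\ldots,P(n)$ form a
stationary sequence of entropy $O(k^2\log n)$. The chain rule then shows
that the first bit is nearly determined by the others. This argument
tolerates independent noise. For Theorem~\ref{thm:tradeoff}, we arrange
the parties in blocks of size $h$ whose sums form a standard sharing with
about $n/h$ parties and threshold $\ceil{k/h}$. Leaking
$\frac12\log h+O(1)$ bits per share gives each block sum up to small
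noise, so $h$ slightly above $k^2/n$ suffices.

\subsection{Related work}

\paragraph{Physical-bit leakage.}
Maji et al.~\cite{MNPSW21} show that random evaluation points over large
prime fields resist physical-bit leakage at every threshold $k\ge2$.
Hwang et al.~\cite{HMNY25} classify evaluation points for $k=n$. Both
works exhibit vulnerable points. Theorem~\ref{thm:parity} shows that the
standard points are vulnerable at polynomial thresholds, with advantage
close to one.

\paragraph{Repairing Reed--Solomon codes.}
Recovering the secret is the same as repairing one coordinate of a
Reed--Solomon code. Guruswami and Wootters~\cite{GW16} do this with one
bit per helper in characteristic two. Over prime fields the closest
earlier results are the following. Con and Tamo~\cite{CT22} obtain
asymptotically optimal bandwidth for fixed $n$ and $p\to\infty$, with
$\Theta(\log p)$ bits per helper. Their maps are leading bits of scaled
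shares, and their scaling by differences of evaluation points is closely
related to the residue in our fingerprint. Con, Shutty, Tamo, and
Wootters~\cite{CSTW24} use a constant number of bits per helper, but more
than $k\log p$ bits in total. Theorems~\ref{thm:main}
and~\ref{thm:primes} combine one bit per helper with $O(\log p)$ bits in
total, for the coordinate at zero.

\paragraph{Sources of the tools.}
The low complexity of polynomial sequences modulo one is classical; see
Arnoux and Mauduit~\cite{AM96}. Garcia-Morchon et al.~\cite{GRST14} study
the approximation of polynomials modulo $p$ on a short interval from
leading bits of their values. The pigeonhole step is a polynomial form of
Thue's lemma, and passing from a small congruence to an equation is
familiar from Coppersmith's method. The entropy argument for stationary
sequences, dithered rounding, and the folding $P(X)+P(-X)$ of the fast
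Fourier transform are standard.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and states the results we cite.
Section~\ref{sec:finger} develops fingerprints, and
Section~\ref{sec:recover} uses them to prove Theorems~\ref{thm:main}
and~\ref{thm:primes}. Sections~\ref{sec:parity}, \ref{sec:tradeoff},
and~\ref{sec:qr} prove Theorems~\ref{thm:parity}, \ref{thm:tradeoff},
and~\ref{thm:qr}.

\section{Preliminaries}\label{sec:prelim}

We identify $x\in\Fp$ with its representative in $\{0,\ldots,p-1\}$, and
write $\lift x$ for its representative in $(-p/2,p/2)$. For
$P\in\Fp[X]$, let $\widetilde P\in\Z[X]$ be the lift with coefficients in
$[0,p)$. We write $\ee(\theta)=\exp(2\pi\mathrm i\theta)$, and $\chi$ for
the quadratic character of $\Fp$, with $\chi(0)=0$. Entropy $H$ and
mutual information $I$ are measured in bits, and $\SD$ denotes
statistical distance.

\subsection{Shamir secret sharing}

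Fix distinct nonzero points $\alpha_1,\ldots,\alpha_n\in\Fp$. A
\emph{sharing} of $s$ is a vector $(P(\alpha_i))_{i\in[n]}$ with
$\deg P<k$ and $P(0)=s$, and the dealer chooses one uniformly. Any $k-1$
of its coordinates are independent and uniform. For $u\ne0$, applying
$x\mapsto ux+v$ to each coordinate turns a uniform sharing of $s$ into a
uniform sharing of $us+v$. Hence an attack on one pair of distinct
secrets gives an attack on any other pair, with the same number of bits
and the same advantage.

\subsection{Primes, zeros, and character sums}

An integer in $[n]$ has at most one prime factor above $\sqrt n$, and
there are $o(n)$ primes up to $n$. Mertens' theorem therefore gives the
following.

\begin{fact}[Large prime factors]\label{fact:mertens}
Fix $0<\delta<1/2$. The sum of $1/q$ over primes $n^{1-\delta}<q\le n$ is
$\ln\frac1{1-\delta}+o(1)$. The number of $i\in[n]$ with such a prime
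factor is $(\ln\frac1{1-\delta}+o(1))n$.
\end{fact}

\begin{fact}[Borwein--Erd\'elyi--K\'os~\cite{BEK99}]\label{fact:bek}
There is an absolute constant $c_1$ such that a complex polynomial
$\sum_{j=0}^na_jX^j$ with $|a_j|\le1$ and $a_0\ne0$ vanishes at $1$ to
order at most $c_1\sqrt{n(1-\ln|a_0|)}$.
\end{fact}

\begin{fact}[Weil]\label{fact:weil}
If $f\in\Fp[X]$ is squarefree of degree $w\ge1$, then
$|\sum_{a\in\Fp}\chi(f(a))|\le(w-1)\sqrt p$.
\end{fact}

\begin{fact}[Sawin--Shusterman~{\cite[Theorem~2.1]{SS22}}]\label{fact:ss}
Let $g\in\Fp[X]$ be monic and squarefree of degree $w$. Let $\Xi$ be a
nontrivial character of $(\Fp[X]/g)^\times$, extended by zero. For every
$f\in\Fp[X]$ and $1\le t\le w$,
\[
 \Bigl|\sum_{R\in\Fp[X]:\ \deg R<t}\Xi(f+R)\Bigr|
 \le(\sqrt p+1)\binom{w-1}tp^{t/2}.
\]
\end{fact}

\section{Fingerprints of shares}\label{sec:finger}

This section shows that a secret has few fingerprint vectors and that
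different secrets have distant ones. Proposition~\ref{prop:collision}
combines the two properties.

\subsection{Counting fingerprints}

\begin{lemma}[Rounded values]\label{lem:count}
Let $\alpha_1,\ldots,\alpha_\ell$ be integers in $[0,N]$, and let
$N\ge2$ and $r,J\ge1$ be integers. As $P$ ranges over polynomials in
$\Fp[X]$ of degree less than $r$, the vector
$(\lfloor J\widetilde P(\alpha_i)/p\rfloor)_{i\in[\ell]}$ takes at most
$(\ell JN^r)^r$ values. The same bound holds for its reduction modulo
$J$, which is $(\floor{JP(\alpha_i)/p})_{i\in[\ell]}$.
\end{lemma}

\begin{proof}
The coefficient vector of $\widetilde P/p$ is a point of $[0,1)^r$. Each
number $J\widetilde P(\alpha_i)/p$ is a fixed linear form in this point
and lies in $[0,JN^r)$. Its integer part is determined by comparisons
with $1,\ldots,JN^r-1$. So the vector is determined by membership in
$W=\ell(JN^r-1)$ half-spaces of $\R^r$. By the usual bound for hyperplane
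arrangements, there are at most $\sum_{j\le r}\binom Wj\le(W+1)^r$
membership patterns.
\end{proof}

For the rest of this section, the evaluation points are distinct integers
in $[1,N]$, where $N<p$. Put $M=N^{6k}$.

\begin{definition}[Fingerprint]
The fingerprint of $x\in\Fp$ at party $i$ is
\[
 \phi_i(x)=\bigl(\floor{Mx/p},\ x\bmod\alpha_i\bigr).
\]
\end{definition}

\begin{corollary}[Few fingerprint vectors]\label{cor:few}
The sharings of a fixed secret have at most $N^{15k^2/2}$ distinct
fingerprint vectors $(\phi_i(x_i))_{i\in[n]}$.
\end{corollary}

\begin{proof}
Let $P(0)=s$ and $x_i=P(\alpha_i)$. Put
$z_i=\lfloor M\widetilde P(\alpha_i)/p\rfloor$ and $c_i=\floor{z_i/M}$.
Then $x_i=\widetilde P(\alpha_i)-pc_i$, so
\[
 \floor{Mx_i/p}=z_i-Mc_i,\qquad x_i\equiv s-pc_i\pmod{\alpha_i}.
\]
Thus $s$ and $(z_i)_i$ determine the fingerprints. Since $n\le N$ and
$k\ge2$, Lemma~\ref{lem:count} bounds the number of vectors $(z_i)_i$ by
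$N^{7k^2+k}\le N^{15k^2/2}$.
\end{proof}

\subsection{Separating different secrets}

\begin{lemma}[Agreements divide one integer]\label{lem:separate}
Let $(x_i)$ and $(x_i')$ be sharings of $s$ and $s'$, where
$d=s-s'\ne0$, and let $K=\{i:\phi_i(x_i)=\phi_i(x_i')\}$.
\begin{enumerate}
\item If $p\le M$, then $|K|\le k-1$.
\item If $p>M$, there is an integer $1\le a\le N^{4k}$ such that
$\alpha_i$ divides the nonzero integer $\lift{ad}$ for every $i\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the difference of the sharing polynomials, so that $D(0)=d$.
For $i\in K$, the integer $w_i=x_i-x_i'$ satisfies
\[
 w_i\equiv D(\alpha_i)\pmod p,\qquad|w_i|<p/M,\qquad\alpha_i\mid w_i.
\]
If $p\le M$, then $w_i=0$, so $\alpha_i$ is a root of $D\ne0$. This
proves part~1.

Suppose $p>M$, and put $T=N^{2k}$. There are $(T^2+1)^k>T^{2k-1}$ integer
polynomials of degree less than $k$ with coefficients in $[0,T^2]$.
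Multiply each by $D$ modulo $p$, and record $\floor{Tc/p}$ for each of
the $2k-1$ coefficients $c$ of the product. Two of the polynomials have
the same record. Subtracting gives $A,B\in\Z[X]$ with $A\ne0$,
$\deg A<k$, $\deg B\le2k-2$, and
\[
 AD\equiv B\pmod p,\qquad|A_j|\le N^{4k},\qquad|B_j|<p/T
\]
for all coefficients. For $i\in K$,
\[
 |A(\alpha_i)w_i|<N^{5k}\frac pM\le\frac p2,\qquad
 |B(\alpha_i)|<N^{2k-1}\frac pT\le\frac p2.
\]
These two integers are congruent modulo $p$, so
\begin{equation}\label{eq:lift}
 A(\alpha_i)w_i=B(\alpha_i)\qquad(i\in K).
\end{equation}

Let $j$ be the least index with $A_j\ne0$. After changing the signs of
$A$ and $B$ if necessary, $a=A_j$ is positive. The coefficients $B_l$
with $l<j$ are multiples of $p$ of absolute value less than $p$, so they
vanish. Also $B_j\equiv ad\pmod p$ and $|B_j|<p/2$, so $B_j=\lift{ad}$.
This is nonzero because $a<p$. Divide \eqref{eq:lift} by $\alpha_i^j$ and
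reduce modulo $\alpha_i$. The left side vanishes because
$\alpha_i\mid w_i$, and the right side is $B_j$.
\end{proof}

\subsection{Compressing to one bit}

Let $\eta_1,\ldots,\eta_n$ be independent uniformly random Boolean
functions on the sets of fingerprints, and put
$\tau_i=\eta_i\circ\phi_i$. Two secrets \emph{collide on}
$G\subseteq[n]$ if they have sharings $(x_i)$ and $(x_i')$ with
$\tau_i(x_i)=\tau_i(x_i')$ for all $i\in G$. For $d\in\Fp^*$, define
\[
 \omega_G(d)=
 \begin{cases}
 k-1,&p\le M,\\
 \max_{1\le a\le N^{4k}}|\{i\in G:\alpha_i\mid\lift{ad}\}|,&p>M.
 \end{cases}
\]

\begin{proposition}[Collision bound]\label{prop:collision}
Distinct secrets $s,s'$ collide on $G$ with probability at most
$N^{15k^2}2^{\omega_G(s-s')-|G|}$ over the choice of the $\eta_i$.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:few}, there are at most $N^{15k^2}$ pairs of
fingerprint vectors for $s$ and $s'$. By Lemma~\ref{lem:separate}, each
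pair differs in at least $|G|-\omega_G(s-s')$ positions of $G$. At those
positions the leaked bits agree independently with probability $1/2$.
Take a union bound over the pairs.
\end{proof}

\section{Recovering the secret from one bit per share}\label{sec:recover}

It remains to bound $\omega_G$ for the evaluation points in question.

\subsection{The standard scheme}

Here $\alpha_i=i$ and $N=n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part~1]
After scaling, assume $s-s'=1$. Let $G$ be the set of $i\in[n]$ with a
prime factor above $n^{2/3}$. By Fact~\ref{fact:mertens},
$|G|=(\ln\frac32+o(1))n\ge0.4n$. A nonzero integer of absolute value at
most $n^{4k}$ has at most $6k$ prime factors above $n^{2/3}$, and each
has at most $n^{1/3}$ multiples in $[n]$. Hence
$\omega_G(1)\le6kn^{1/3}=o(n)$, and this also holds when $p\le M$.
Proposition~\ref{prop:collision} bounds the collision probability by
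\[
 2^{15k^2\log n-0.4n+o(n)}\le2^{-0.025n+o(n)}<1.
\]
So some choice of the $\eta_i$ separates the two secrets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part~2]
Let $\mathcal Q$ be the set of primes in $(n^{1-\delta},n]$. For each
integer $1\le b<n^\delta$, put
\[
 G_b=\{bq:q\in\mathcal Q,\ bq\le n\}.
\]
These sets partition the integers in $[n]$ with a prime factor in
$\mathcal Q$. By Fact~\ref{fact:mertens}, for large $n$,
\[
 \sum_b|G_b|\ge\bigl(\delta+\delta^2/2-o(1)\bigr)n,\qquad
 \prod_{q\in\mathcal Q}(1+1/q)\le2.
\]
Choose independent uniform $u_b\in\Fp^*$. A party $i\in G_b$ with share
$x$ leaks $\tau_i(u_bx)$, and all other parties leak zero.

Fix distinct $s,s'\in S$, and put $d=s-s'$. If they are not separated,
then for every $b$ the secrets $u_bs$ and $u_bs'$ collide on $G_b$. Call
this event $\mathcal E_b$. It depends only on $u_b$ and
$(\eta_i)_{i\in G_b}$, so the events $\mathcal E_b$ are independent.

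Suppose $p>M$. For each $1\le a\le n^{4k}$, the integer $\lift{au_bd}$ is
uniform among the nonzero integers in $(-p/2,p/2)$. It is therefore
divisible by a given positive integer $v$ with probability at most $1/v$.
Distinct members of $G_b$ correspond to distinct primes $q$. Expanding
the product below, we obtain
\[
 \E\,2^{\omega_{G_b}(u_bd)}
 \le\sum_{a=1}^{n^{4k}}\E\prod_{q\in\mathcal Q}
    \bigl(1+\one[q\mid\lift{au_bd}]\bigr)
 \le n^{4k}\prod_{q\in\mathcal Q}\Bigl(1+\frac1q\Bigr)\le2n^{4k}.
\]
If $p\le M$, the left side is $2^{k-1}$ and the final bound still holds.
Proposition~\ref{prop:collision} now gives
\[
 \Pr[\mathcal E_b]\le2n^{15k^2+4k}2^{-|G_b|}\le n^{18k^2}2^{-|G_b|}.
\]
Since $k^2n^\delta\le n^{1-\delta}$, the probability that $s$ and $s'$
are not separated is at most
\[
 2^{18n^{1-\delta}\log n-\sum_b|G_b|}\le2^{-\delta n}
\]
for $n\ge n_0(\delta)$. There are fewer than $2^{\delta n}$ pairs in $S$,
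so some choice separates them all.
\end{proof}

\subsection{Prime evaluation points}

\begin{proof}[Proof of Theorem~\ref{thm:primes}]
Take $G=[n]$, and let $N\le n^2$ be the $n$th prime. If a nonzero integer
of absolute value less than $p$ has $w$ distinct prime factors, then
$w!\le p$, so $w=O(\log p/\log\log p)$. Thus
$\omega_G(d)\le k+O(\log p/\log\log p)$ for all $d\ne0$. By
Proposition~\ref{prop:collision}, a fixed secret collides with some other
secret with probability at most
\[
 p\,n^{30k^2}\,2^{k+O(\log p/\log\log p)-n}\le\eps,
\]
provided $C$ is large enough. For some choice of the $\eta_i$, at most
$\eps p$ secrets are therefore involved in a collision.
\end{proof}

\section{Parity leakage at square-root thresholds}\label{sec:parity}

Low bits are leading bits after scaling. Indeed, if $y=2^{-m}x$ in $\Fp$,
then $x=2^my-p\floor{2^my/p}$ over $\Z$, so
\begin{equation}\label{eq:lowbits}
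 x\equiv-p\floor{2^my/p}\pmod{2^m}.
\end{equation}

\subsection{The attack}

\begin{proof}[Proof of Theorem~\ref{thm:parity}, part~1]
Let $P$ be a uniform polynomial of degree less than $k$, so that the
secret is uniform, and let $Z_t$ be the parity of $P(t)$. By
\eqref{eq:lowbits} and Lemma~\ref{lem:count} applied to $P/2$, the vector
$(Z_0,\ldots,Z_n)$ takes at most $(2(n+1)n^k)^k\le n^{2k^2}$ values.

Since $P(X+1)$ is also uniform, the sequence $(Z_t)$ is stationary.
Conditioning cannot increase entropy, so
\[
 2k^2\log n\ge\sum_{t=0}^nH(Z_t\mid Z_{t+1},\ldots,Z_n)
 \ge(n+1)H(Z_0\mid Z_1,\ldots,Z_n).
\]
A bit with mean $\mu$ has entropy at least $2\min\{\mu,1-\mu\}$. Hence
the best guess for $Z_0$ from $Z_1,\ldots,Z_n$ errs with probability at
most $\beta=k^2(\log n)/n$. At least half the secrets are even and at
least a third are odd. So some even secret has error at most $2\beta$,
and some odd secret has error at most $3\beta$. The advantage on this
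pair is at least $1-5\beta$.
\end{proof}

\subsection{Resilience above the square root}

We show that the shares satisfy no linear relation with small
coefficients. A little noise then makes them exactly uniform, while
rarely changing the leakage.

\begin{proof}[Proof of Theorem~\ref{thm:parity}, part~2]
Suppose a nonzero $z\in\Z^n$ satisfies $\sum_iz_ii^j=0$ for
$0\le j\le\kappa-2$. Then $\sum_iz_iX^i$ vanishes at $1$ to order at
least $\kappa-1\ge\kappa/2$. Divide it by its lowest power of $X$ and by
$\max_i|z_i|$. Fact~\ref{fact:bek} gives
\[
 \max_i|z_i|\ge\Lambda:=\exp(\gamma\kappa^2/n-1)
\]
for an absolute constant $0<\gamma\le1$. Put $T=\ceil{\Lambda/n}$, and
note that $T\le p$.

Let $y\in\Z^n$ satisfy $|y_i|<T$, so that $|y_i|<\Lambda/n$. Suppose
$\sum_iy_ii^j\equiv0\pmod p$ for $1\le j<\kappa$. Each of these sums has
absolute value at most $\Lambda n^{\kappa-1}\le n^{2\kappa}<p$, so it is
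zero. The vector $z_i=iy_i$ has entries of absolute value less than
$\Lambda$, and the previous paragraph forces $y=0$. Averaging over the
coefficients of the sharing polynomial, we conclude that a uniform
sharing $(x_i)$ of any secret satisfies
\begin{equation}\label{eq:norelation}
 \E\,\ee\Bigl(\sum_iy_ix_i/p\Bigr)=0
 \qquad\text{whenever }0<\max_i|y_i|<T.
\end{equation}

Let $\xi_i\in[-\frac12,\frac12)$ be independent, with the Fej\'er density
$T^{-1}(\sin\pi T\xi/\sin\pi\xi)^2$. Its Fourier coefficients vanish at
frequencies of absolute value at least $T$. By \eqref{eq:norelation}, the
vector $(x_i/p+\xi_i\bmod1)_i$ is therefore uniform on $[0,1)^n$.

The density is at most $1/(4T\xi^2)$, so
$\Pr[|\xi_i|>T^{-1/2}]\le T^{-1/2}/2$. Since $x_i$ is uniform, $x_i/p$ is
within $T^{-1/2}$ of a multiple of $2^{-m}$ with probability at most
$2^m(2T^{-1/2}+1/p)$. Thus adding $\xi_i$ changes the first $m$ binary
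digits of $x_i/p$ with probability at most $4\cdot2^mT^{-1/2}$. It
follows that $(\floor{2^mx_i/p})_i$ is within distance $4n2^mT^{-1/2}$ of
uniform, for every secret.

By \eqref{eq:lowbits}, applied after scaling the secrets by $2^{-m}$, the
advantage of the $m$ low bits is at most
$8n2^mT^{-1/2}\le14\cdot2^mn^{3/2}\exp(-\gamma\kappa^2/(2n))$.
\end{proof}

\section{Attacks above the square root}\label{sec:tradeoff}

We first extend the entropy argument to noisy observations. We then
construct evaluation points whose block sums form a standard sharing.

\subsection{Prediction from noisy values}

\begin{lemma}[Noisy prediction]\label{lem:noisy}
Let $r\ge1$ and $2\le L<p$. Let $R\in\Fp[X]$ be uniform of degree less
than $r$, and put $\theta_t=R(t)/p$. Let $\xi_1,\ldots,\xi_L$ be
independent identically distributed real variables, independent of $R$,
and put $\rho=\E\,\ee(\xi_1)$. There is a randomized function $\Psi$ of
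$(\theta_t+\xi_t\bmod1)_{t=1}^L$ such that
\[
 \E\,|\Psi-\rho\,\ee(\theta_0)|\le C_0\sqrt{r^2(\log L)/L},
\]
where $C_0$ is absolute.
\end{lemma}

\begin{proof}
Add an independent copy $\xi_0$. For $0\le t\le L$, independently sample
$Z_t\in\{\pm1,\pm\mathrm i\}$, giving the value $\zeta$ probability
$\frac14(1+\operatorname{Re}(\bar\zeta\,\ee(\theta_t+\xi_t)))$. The
sequence $Z=(Z_t)$ is stationary. Given $R$, its entries are independent,
and
\[
 \Pr[Z_t=\zeta\mid R]
 =\tfrac14\bigl(1+\operatorname{Re}(\bar\zeta\rho\,\ee(\theta_t))\bigr),
 \qquad\E[Z_t\mid R]=\tfrac12\rho\,\ee(\theta_t).
\]

Put $J=13(L+1)$ and $V_t=\floor{J\theta_t}$. Lemma~\ref{lem:count} gives
$H(V_0,\ldots,V_L)=O(r^2\log L)$. Once $V_t$ is fixed, each of the four
probabilities above varies by at most $\pi/(2J)$. So $Z_t$ can be
generated by tossing an independent coin and, with probability
$1-2\pi/J$, sampling from a distribution that depends only on $V_t$.
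Since $Z_t$ takes four values, $I(R;Z_t\mid V_t)\le4\pi/J\le1/(L+1)$.
Conditional independence now gives
\[
 I(R;Z)\le H(V_0,\ldots,V_L)+\sum_{t=0}^LI(R;Z_t\mid V_t)=O(r^2\log L).
\]
On the other hand, by the chain rule and stationarity,
\[
 I(R;Z)=\sum_{t=0}^L\bigl(H(Z_t\mid Z_{t+1},\ldots,Z_L)-H(Z_t\mid R)\bigr)
 \ge(L+1)\,I(R;Z_0\mid Z_1,\ldots,Z_L).
\]
The last mutual information is the expected relative entropy of the law
of $Z_0$ given $R$ with respect to its law given $Z_1,\ldots,Z_L$. By the
inequalities of Pinsker and Jensen, these laws have expected statistical
distance $O(\sqrt{r^2(\log L)/L})$. Take
$\Psi=2\E[Z_0\mid Z_1,\ldots,Z_L]$.
\end{proof}

\subsection{Folding the evaluation points}

\begin{lemma}[Block sums]\label{lem:fold}
Let $h$ be a power of two, let $h(L+1)\le n$, and let $p>n^22^n$. There
are disjoint sets $S_0,\ldots,S_L\subseteq\Fp$ of size $h$, with
$0\in S_0$, such that the following holds. If $P$ is uniform of degree
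less than $k$, then
\[
 \sum_{x\in S_t}P(x)=R(t)\qquad(0\le t\le L),
\]
where $R$ is uniform of degree less than $\ceil{k/h}$.
\end{lemma}

\begin{proof}
Let $Y\subseteq\Fp$ have size $1\le w\le n/2$. By Fact~\ref{fact:weil},
\[
 \sum_{a\in\Fp}\prod_{y\in Y}(1+\chi(y+a))\ge p-2^w(w-1)\sqrt p>w2^{w-1},
\]
because $\sqrt p>w2^w$. The terms with $-a\in Y$ contribute at most
$w2^{w-1}$. So for some $a$, every element of $Y+a$ is a nonzero square.
The preimage of $Y$ under $x\mapsto x^2-a$ then maps two-to-one onto $Y$.

Start from $Y=\{0,\ldots,L\}$ and take such a preimage $\log h$ times.
Let $S_t$ be the set of final points lying over $t$. At each step, the
identity $P(X)+P(-X)=P_1(X^2-a)$ defines a linear map $P\mapsto P_1$ from
polynomials of degree less than $r$ onto those of degree less than
$\ceil{r/2}$. Composing these maps gives $P\mapsto R$. Finally, translate
all the sets $S_t$ by one field element so that $0\in S_0$. Translation
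preserves the distribution of $P$.
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $A\ge1$ be a large constant depending on $\eps$, and put
$\lambda=\log(2n/k)$. Choose a power of two $h$ with
$Ak^2\lambda/n\le h<2Ak^2\lambda/n$. For small enough $c_\eps$ we have
$1\le h\le k\le n/4$. Put $L=\floor{n/h}-1$ and $r=\ceil{k/h}$. Then
$r\le2k/h$ and $n/(2h)\le L\le(n/k)^2$, so
\[
 \frac{r^2\log L}L\le\frac{16k^2\lambda}{hn}\le\frac{16}A.
\]
Let $Q=2^m$ be the least power of two with $Q\ge A\sqrt h$. This $m$ has
the stated form. As evaluation points, use the nonzero elements of the
sets in Lemma~\ref{lem:fold}, together with arbitrary further points
whose shares are ignored.

Take the secret $s=P(0)$ uniform, and choose independent uniform shifts
$b_x\in\Fp$. The party at $x$ computes $y_x=P(x)+b_x$ in $\Fp$ and leaks
$\floor{Qy_x/p}$. The adversary forms
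\[
 \frac{\floor{Qy_x/p}+1/2}Q-\frac{b_x}p\equiv\frac{P(x)}p+\nu_x\pmod1,
 \qquad\nu_x=\frac{1/2-\{Qy_x/p\}}Q,
\]
where braces denote the fractional part. The $y_x$ are independent,
uniform, and independent of $P$. So the errors $\nu_x$ are independent
and identically distributed, independent of $P$, with
$|\nu_x|\le1/(2Q)$ and mean $1/(2pQ)$. A sum of at most $h$ of them has
second moment at most $h/Q^2\le A^{-2}$.

Summing over $S_t$ for $1\le t\le L$ gives the inputs $\theta_t+\xi_t$ of
Lemma~\ref{lem:noisy}, with $|\rho-1|\le2\pi/A$. Summing over
$S_0\setminus\{0\}$ gives $Y_0\equiv\theta_0-s/p+\xi'\pmod1$, with
$\E|\xi'|\le1/A$. Therefore
\[
 \E\,|\Psi\,\ee(-Y_0)-\ee(s/p)|
 =\E\,|\Psi-\ee(\theta_0+\xi')|
 \le\frac{4C_0}{\sqrt A}+\frac{4\pi}A=:\beta.
\]
Fix shifts for which this expectation is at most $\beta$. The leakage
maps are now deterministic.

By averaging, there is a secret $s$ such that the expected errors for $s$
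and $s'=s+(p-1)/2$ sum to at most $2\beta$. The points $\ee(s/p)$ and
$\ee(s'/p)$ are at distance at least $\sqrt3$. By Markov's inequality,
choosing the one closer to $\Psi\,\ee(-Y_0)$ has advantage at least
$1-3\beta$. This is at least $1-\eps$ for large $A$. An affine change of
the shares handles any other pair of secrets.
\end{proof}

\section{The threshold for quadratic-residue leakage}\label{sec:qr}

This section proves Theorem~\ref{thm:qr}. Write the leaked bit as the
sign $\psi(Y_i)$, where $\psi=\chi+\one_{\{0\}}$ and $Y_i=a_ix_i+b_i$.
For a uniform sharing of $s$ and $A\subseteq[n]$, put
$\Gamma_s(A)=\E\prod_{i\in A}\psi(Y_i)$.

\subsection{The upper bound}

\begin{lemma}[Correlations]\label{lem:qr}
If $|A|\ge k$, then $|\Gamma_s(A)|\le2^k\binom n{k-1}p^{-(k-2)/2}$.
\end{lemma}

\begin{proof}
Put $d=k-1$. Writing $P=s+XR$ gives $Y_i=v_i(R(\alpha_i)+c_i)$, where $R$
is uniform of degree less than $d$ and $v_i\ne0$, $c_i$ are constants.
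Splitting according to the exact set of zeros in $A$,
\[
 \Gamma_s(A)=\sum_{Z\subseteq A}\E\Bigl[\one[Y_i=0\text{ for all }i\in Z]
   \prod_{i\in A\setminus Z}\chi(Y_i)\Bigr].
\]
The terms with $|Z|\ge d$ together contribute at most the probability of
having $d$ or more zeros, which is at most $\binom ndp^{-d}$.

Let $|Z|=z<d$. The event in the indicator has probability $p^{-z}$. Given
it, $R=R_0+R_1\prod_{i\in Z}(X-\alpha_i)$, with $R_0$ fixed and $R_1$
uniform of degree less than $d-z$. The remaining product is then a fixed
sign times $\Xi(f+R_1)$. Here $f$ is a fixed interpolating polynomial,
and $\Xi(F)=\prod_{i\in A\setminus Z}\chi(F(\alpha_i))$ is a nontrivial
character modulo $\prod_{i\in A\setminus Z}(X-\alpha_i)$. Since
$|A|-z>d-z\ge1$, Fact~\ref{fact:ss} bounds its conditional mean in
absolute value by $(\sqrt p+1)\binom{n-z}{d-z}p^{-(d-z)/2}$.

Using $\binom nz\binom{n-z}{d-z}=\binom nd\binom dz$, we obtain
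\[
 |\Gamma_s(A)|\le(\sqrt p+1)\binom ndp^{-d/2}\sum_{z=0}^d\binom dzp^{-z/2}
 =\binom ndp^{-(d-1)/2}(1+p^{-1/2})^{k},
\]
where the term $z=d$ covers all sets with $|Z|\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qr}, upper bounds]
For $|A|<k$, the value $\Gamma_s(A)$ does not depend on $s$. By
Cauchy--Schwarz and Parseval on $\{\pm1\}^n$, the advantage is at most
\[
 \frac12\Bigl(\sum_{|A|\ge k}|\Gamma_s(A)-\Gamma_{s'}(A)|^2\Bigr)^{1/2}
 \le2^{n/2+k}\binom n{k-1}p^{-(k-2)/2}.
\]
Under the hypothesis of part~1, we have $k\ge3$ and $n/k\le\log p$. Hence
\[
 \log\Bigl(2^k\binom n{k-1}\Bigr)\le k\log(2e\log p)
 =o\bigl((k-2)\log p\bigr),
\]
because $p>n\to\infty$. Thus
$\log\Delta\le n/2-(1-o(1))(1+\eps)n/2\le-\eps n/3$.
\end{proof}

\subsection{The matching attacks}

\begin{proof}[Proof of Theorem~\ref{thm:qr}, lower bounds]
Take $a_i=1$ and independent uniform shifts $b_i$. Fix $A$ with $|A|=k$.
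The shares in $A$ are uniform subject to $\sum_{i\in A}\lambda_ix_i=s$,
where the Lagrange coefficients $\lambda_i$ are nonzero. With
$\widehat\psi(y)=\E_x\,\psi(x)\ee(-xy/p)$, Fourier inversion gives
\[
 \Gamma_s(A)=\sum_{t\in\Fp}
 \ee\Bigl(\frac tp\Bigl(s+\sum_{i\in A}\lambda_ib_i\Bigr)\Bigr)
 \prod_{i\in A}\widehat\psi(t\lambda_i).
\]
Gauss sums have modulus $\sqrt p$, so
$|\widehat\psi(y)|\ge(\sqrt p-1)/p\ge(4p)^{-1/2}$ for $y\ne0$. Averaging
over the shifts,
\[
 \E\,|\Gamma_s(A)-\Gamma_{s'}(A)|^2
 \ge(4p)^{-k}\sum_{t\ne0}|\ee(ts/p)-\ee(ts'/p)|^2=2p\,(4p)^{-k}.
\]
Since $|\Gamma_s(A)-\Gamma_{s'}(A)|\le2\Delta$, this proves
$\Delta\ge(4p)^{-k/2}$.

For part~2, note that for $w\ne0$,
\[
 \sum_{b\in\Fp}\psi(b)\psi(b+w)=-1+\chi(w)+\chi(-w)\le1.
\]
So two different values of a share leak the same bit with probability at
most $(1+1/p)/2$ over the shift. Distinct polynomials differ in more than
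$n-k$ shares. A fixed polynomial therefore has the same leakage as some
other polynomial with probability at most
\[
 p^k2^{-(n-k)}(1+1/p)^n\le e\,2^{k-\eps n}\le2^{-\eps n/2},
\]
using $k\le n/\log p=o(n)$. For some choice of shifts, all but a
$2^{-\eps n/2}$ fraction of the sharings of $s$ have a leakage that no
sharing of $s'$ produces. Hence $\Delta\ge1-2^{-\eps n/2}$.
\end{proof}

\begin{thebibliography}{MNPSW21}
\small

\bibitem[AM96]{AM96} P.~Arnoux and C.~Mauduit. Complexit\'e de suites
engendr\'ees par des r\'ecurrences unipotentes. \emph{Acta Arithmetica}
76, 1996.

\bibitem[BDIR21]{BDIR21} F.~Benhamouda, A.~Degwekar, Y.~Ishai, and
T.~Rabin. On the local leakage resilience of linear secret sharing
schemes. \emph{Journal of Cryptology} 34, 2021. Preliminary version in
CRYPTO 2018.

\bibitem[BEK99]{BEK99} P.~Borwein, T.~Erd\'elyi, and G.~K\'os.
Littlewood-type problems on $[0,1]$. \emph{Proceedings of the London
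Mathematical Society} 79, 1999.

\bibitem[BS26]{BS26} K.~Boudgoust and M.~Simkin. Scale, round, break:
Simple leakage attacks on secret sharing schemes. Cryptology ePrint
Archive, Paper 2026/833.

\bibitem[CSTW24]{CSTW24} R.~Con, N.~Shutty, I.~Tamo, and M.~Wootters.
Repairing Reed--Solomon codes over prime fields via exponential sums.
arXiv:2402.02358.

\bibitem[CT22]{CT22} R.~Con and I.~Tamo. Nonlinear repair of
Reed--Solomon codes. arXiv:2104.01652.

\bibitem[GRST14]{GRST14} O.~Garcia-Morchon, R.~Rietman,
I.~E.~Shparlinski, and L.~Tolhuizen. Interpolation and approximation of
polynomials in finite fields over a short interval from noisy values.
\emph{Experimental Mathematics} 23, 2014.

\bibitem[GW16]{GW16} V.~Guruswami and M.~Wootters. Repairing
Reed--Solomon codes. STOC 2016.

\bibitem[HMNY25]{HMNY25} J.~Hwang, H.~K.~Maji, H.~H.~Nguyen, and X.~Ye.
Leakage-resilience of Shamir's secret sharing: Identifying secure
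evaluation places. ITC 2025.

\bibitem[Kop26]{Kop26} S.~Kopparty. Recovering polynomials over finite
fields from noisy character values. Preprint, 2026.

\bibitem[MNP+22]{MNP+22} H.~K.~Maji, H.~H.~Nguyen,
A.~Paskin-Cherniavsky, T.~Suad, M.~Wang, X.~Ye, and A.~Yu. Tight estimate
of the local leakage resilience of the additive secret-sharing scheme and
its consequences. ITC 2022.

\bibitem[MNPSW21]{MNPSW21} H.~K.~Maji, H.~H.~Nguyen,
A.~Paskin-Cherniavsky, T.~Suad, and M.~Wang. Leakage-resilience of the
Shamir secret-sharing scheme against physical-bit leakages. EUROCRYPT
2021.

\bibitem[Ngu26]{Ngu26} H.~H.~Nguyen. Local leakage resilience of Shamir
secret sharing: Below half threshold rate. arXiv:2610.17711.

\bibitem[NS20]{NS20} J.~B.~Nielsen and M.~Simkin. Lower bounds for
leakage-resilient secret sharing. EUROCRYPT 2020.

\bibitem[Sha79]{Sha79} A.~Shamir. How to share a secret.
\emph{Communications of the ACM} 22, 1979.

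\bibitem[SS22]{SS22} W.~Sawin and M.~Shusterman. On the Chowla and twin
primes conjectures over $\mathbb F_q[T]$. \emph{Annals of Mathematics}
196, 2022. arXiv:1808.04001.

\bibitem[SW26]{SW26} Y.~Sun and M.~Wootters. Improved local leakage
resilience of Shamir secret sharing and worst-case optimal polynomial
intersection. arXiv:2610.12357.

\bibitem[ZWK26]{ZWK26} C.~Zhang, X.~Wang, and X.~Kong. Shamir's secret
sharing is locally leakage resilient at any positive reconstruction rate.
arXiv:2612.37095.

\end{thebibliography}
\end{document}
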